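\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bZ}{\bm Z}
\newcommand{\bd}{\bm d}
\newcommand{\FF}{\mathbb F}

\title{A Short Proof of the Exact Memory--Rate Tradeoff for Three-User
Secure Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fang, Liu, and Kang recently found the optimal worst-case memory--rate
tradeoff of secure coded caching for three users and $N\ge2$ independent
uniform files, under zero-error decoding and perfect security of the
unrequested files. We give a short, self-contained proof of their theorem.
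Our converse tracks the mutual information between two caches given one
file. One lemma bounds this quantity from above through the cache size, and
another bounds it from below through the delivery rate. Combined with
successive decoding, these two lemmas yield every sloped segment of the
boundary, at both low and high memory. We attain the three-file corner
$(M,R)=(3/2,2)$ by a code over $\FF_9$ in which the three masked files sum to
zero, so that only two of them are sent. Checking the code takes one linear
identity and a one-time-pad argument, with no matrix computation.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In secure coded caching, a server fills the users' caches in advance and
later answers all their requests with one broadcast. Every user must obtain
the file it asked for and must remain ignorant of the rest of the library
\cite{ravindrakumar}. For three users, Fang, Liu, and Kang \cite{flk-three}
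determined the least broadcast rate at every cache size and every library
size $N\ge2$. Their proof has three substantial parts: a chain of lemmas
leading to a ``three-core'' inequality at low memory, a separate ``pivot''
inequality at high memory, and a three-file code specified by tables of
coefficients and checked by rank calculations. We prove the same theorem by a
shorter route. Both converse inequalities come from one pair of elementary
lemmas, and the code is a form of additive secret sharing.

\subsection{Related Work}

The shared-link caching model is due to Maddah-Ali and Niesen \cite{mn}.
Ravindrakumar et al.\ \cite{ravindrakumar} added file security and gave
schemes built from secret shares and delivery keys. Fang et al.\
\cite{flk-end} found both endpoints of the secure tradeoff for any number of
users and improved the intermediate achievable points. These two papers
contain all the three-user corners except $(3/2,2)$ for $N=3$.

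The closest work is \cite{flk-three}, which contains the theorem itself and
the only earlier proof we know. We keep several of its ingredients: the
placement coordinates $p$ and $q$ defined below, the successive-decoding
bound, the two-cache bound $(N-1)p\le M-1$, the collection of broadcasts in
which only one request varies, and the last linear combination for $N\ge4$.
Many of our individual entropy steps also occur there in some form. The
change is to organize these steps around the correlation between two caches.
All the ingredients we keep are proved again here.

Three general converse techniques also enter. Symmetry among files and users
was formalized by Tian \cite{tian}, and successive decoding was used for
caching converses by Yu et al.\ \cite{yma}. Conditioning on the view of one
fixed user appears in \cite{flk-joint}. Our lower bound on the correlation
follows a principle found in Sun's bandwidth converse for secure groupcast
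\cite{sun}: receivers that decode one secret from a short broadcast must hold
correlated keys.

On the achievability side, the two-file code of \cite{flk-end} already saves
one transmission by making the masked files linearly dependent over $\FF_3$.
Our three-file code extends that idea. It also uses the three half-size
shares from \cite{flk-end} and, as in \cite{flk-end,flk-joint}, stores
information only about differences of files. The added step is to pick the
shared differences over $\FF_9$ in such a way that one of them needs only
half-size shares.

\subsection{Results}

Write $M$ for the cache size and $R$ for the worst-case rate, in units of one
file. For three users with zero-error decoding and perfect security, we prove
$M\ge1$, $R\ge1$, and
\begin{align}
 M+R&\ge3 &&(N=2),\label{eq:line-two}\\
 2M+R\ge5,\qquad M+R&\ge\tfrac72 &&(N=3),\label{eq:line-three}\\
 3M+(N-1)R&\ge3N &&(N\ge4),\label{eq:line-low}\\
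 M+(3N-5)R&\ge5N-7 &&(N\ge3).\label{eq:line-high}
\end{align}
The bounds hold for arbitrary randomized codes. We also give a code for every
corner of the region they define. This recovers the main theorem of
\cite{flk-three} in full, without assuming any result on caching. We do not
treat the supplementary analysis of equality cases in \cite{flk-three}.

\subsection{Proof Ideas}

Let $W_n$ be file $n$ and $Z_k$ the cache of user $k$. The converse is built
on
\[
 c=I(Z_1;Z_2\mid W_1).
\]
A low rate forces $c$ to be large. When users 1 and 2 both request $W_1$,
each can predict much of the broadcast from that file and its own cache, so
the two caches must overlap. A small memory forces $c$ to be small. The part
of a cache that user 1 can already predict cannot help to hide the files that
user 1 did not request. Comparing the two bounds with one broadcast gives the
low-memory inequality. Comparing them with $N-1$ broadcasts gives the
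high-memory inequality.

For the code, write the sum of the three requested files as
$\alpha U+\beta V$, where $U$ and $V$ are fixed combinations of the library
and $\alpha,\beta$ depend on the demand. The users hold additive shares of
$U$ and $V$, and each requested file is masked by the matching combination of
shares. The masked files then sum to zero. We arrange that $\alpha\ne0$ for
every nonconstant demand. The shares of $U$ therefore provide all the
secrecy, and those of $V$ can be half as long.

Section~\ref{sec:model} gives the model and the theorem.
Sections~\ref{sec:identities} and~\ref{sec:local} contain all the entropy
arguments of the converse. Section~\ref{sec:code} constructs the three-file
code, and Section~\ref{sec:lines} assembles the boundary. The appendix
verifies the remaining, previously known corners.

\section{Model and Exact Boundary}\label{sec:model}

We use the model of \cite{flk-three}. Put $[n]=\{1,\ldots,n\}$ and
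$W_{a:b}=(W_a,\ldots,W_b)$, which is empty if $a>b$. The files
$W_1,\ldots,W_N$, $N\ge2$, are independent and uniform on a common finite
alphabet, each with entropy $F>0$. The server holds private randomness
independent of the files. A \emph{code} specifies three caches
$\bZ=(Z_1,Z_2,Z_3)$ and a broadcast $X_{\bd}$ for every public demand
$\bd=(d_1,d_2,d_3)\in[N]^3$. All of these take finitely many values and are
functions of the files and the same server randomness. We write $X_{112}$ for
$X_{(1,1,2)}$, and similarly for other demands. A demand is \emph{constant}
if its three entries agree.

The \emph{view} of user $k$ is $(Z_k,X_{\bd})$. For all $k$ and $\bd$, we
require
\begin{align}
 H(W_{d_k}\mid Z_k,X_{\bd})&=0,\label{eq:decode}\\
 I\bigl(W_{[N]\setminus\{d_k\}};Z_k,X_{\bd}\bigr)&=0.\label{eq:secure}
\end{align}
Call $(M,R)$ \emph{achievable} if, for each $\epsilon>0$, some code
satisfying \eqref{eq:decode} and \eqref{eq:secure} has cache alphabets of size
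at most $2^{(M+\epsilon)F}$ and broadcast alphabets of size at most
$2^{(R+\epsilon)F}$. The infimum of the rates achievable with memory $M$ is
denoted by $R^\star_{N,3}(M)$.

\subsection{Exact Boundary}

\begin{theorem}[Three-User Tradeoff \cite{flk-three}]\label{thm:main}
Let $N\ge2$. If $M<1$, then $R^\star_{N,3}(M)=+\infty$. If $M\ge1$, then
\[
 R^\star_{N,3}(M)=
 \begin{cases}
 \max\{3-M,\ 1\},&N=2,\\[1mm]
 \max\left\{5-2M,\ \dfrac72-M,\ 2-\dfrac M4,\ 1\right\},&N=3,\\[3mm]
 \max\left\{\dfrac{3(N-M)}{N-1},\ \dfrac{5N-7-M}{3N-5},\ 1\right\},&N\ge4.
 \end{cases}
\]
For $N\ge4$, the corners are $(1,3)$, $((N+1)/2,3/2)$, and $(2N-2,1)$.
\end{theorem}

\section{Symmetry and Recovery Identities}\label{sec:identities}

In this section and the next, fix a code and measure entropy in units of $F$,
so that $H(W_n)=1$. Let $M$ and $R$ satisfy $H(Z_k)\le M$ and
$H(X_{\bd})\le R$ for all $k$ and $\bd$. It suffices to prove the converse
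inequalities for such $M$ and $R$, since they pass to the limit
$\epsilon\downarrow0$.

\subsection{Averaging Over Relabelings}

Renaming the users and the files gives another valid code with the same
bounds $M$ and $R$. From now on, every entropy in the converse denotes its
average over all $3!\,N!$ renamed codes. Any linear entropy relation that
holds for each code also holds for the averages. In addition, the averaged
joint entropy of a set of files and a set of caches depends only on the sizes
of the two sets. This is the only symmetry we use.

Define
\begin{equation}\label{eq:pqc}
 p=I(W_2;Z_1,Z_2\mid W_1),\qquad
 q=I(W_3;\bZ\mid W_1,W_2),\qquad
 c=I(Z_1;Z_2\mid W_1),
\end{equation}
with the convention $q=1$ when $N=2$. Then $0\le p,q\le1$. By symmetry, the
files and caches in \eqref{eq:pqc} may be replaced by any other distinct
files and distinct caches. In particular, two caches and one file leave
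uncertainty $1-p$ about another file. Three caches and two files leave
uncertainty $1-q$ about a third file.

\subsection{Consequences of Decoding and Security}

If $(A,B)$ determines $C$, the chain rule gives
\begin{equation}\label{eq:peel}
 H(A\mid B)=H(C\mid B)+H(A\mid B,C)\ge H(C\mid B).
\end{equation}

\begin{lemma}[One User's View]\label{lem:view}
Fix a user $k$ and a demand $\bd$.
\begin{enumerate}[label=(\roman*)]
\item $H(W_n\mid Z_k,X_{\bd},W_{\mathcal I})=1$ whenever
$\mathcal I\subseteq[N]$ and $n\notin\mathcal I\cup\{d_k\}$.
\item $H(X_{\bd}\mid Z_k,W_{d_k})\le H(X_{\bd})-1$.
\item If $\bd$ is nonconstant, then $I(W_{d_k};X_{\bd})=0$ and
$H(Z_k\mid X_{\bd},W_{d_k})\le M-1$.
\end{enumerate}
Consequently, $R\ge1$ and $M\ge1$.
\end{lemma}

\begin{proof}
The view determines $W_{d_k}$. The other files are independent of each other
and jointly independent of the view. This proves (i).

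Security under a demand in which user $k$ requests a different file gives
$H(W_{d_k}\mid Z_k)=1$. Hence \eqref{eq:peel} gives
$H(X_{\bd}\mid Z_k)=1+H(X_{\bd}\mid Z_k,W_{d_k})$, and (ii) follows.

If $\bd$ is nonconstant, some user does not request $W_{d_k}$, and security
for that user gives $H(W_{d_k}\mid X_{\bd})=1$. Hence
$H(Z_k\mid X_{\bd})=1+H(Z_k\mid X_{\bd},W_{d_k})$, and (iii) follows. The
last assertion holds because conditional entropies are nonnegative.
\end{proof}

\section{Converse Bounds on the Placement}\label{sec:local}

We relate $p$, $q$, and $c$ to $M$ and $R$. The three lemmas of this section
hold for every $N\ge2$.

\subsection{Distinct Requests}

\begin{lemma}[Successive Decoding]\label{lem:successive}
We have
\begin{equation}\label{eq:successive}
 R\ge3-p-q\ge2-p.
\end{equation}
\end{lemma}

\begin{proof}
Let $X=X_{123}$, or $X=X_{122}$ if $N=2$. Apply \eqref{eq:peel} to the files
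decoded by users 1 and 2 in turn:
\[
 R\ge H(X\mid Z_1)
 \ge1+H(X\mid W_1,Z_1,Z_2)
 \ge1+(1-p)+H(X\mid W_1,W_2,\bZ).
\]
For $N\ge3$, user 3 decodes $W_3$, so the last term is at least
$H(W_3\mid W_1,W_2,\bZ)=1-q$. For $N=2$, it is at least $0=1-q$.
\end{proof}

\subsection{Memory Limits the Correlation}

All three bounds below come from asking how much of the other two caches is
hidden from user 1 under the demand $(1,1,2)$.

\begin{lemma}[Memory Bounds]\label{lem:memory}
We have
\begin{align}
 (N-1)p&\le M-1,\label{eq:mem-p}\\
 c+(N-2)p&\le M-1,\label{eq:mem-cp}\\
 c+p+(N-2)q&\le2(M-1).\label{eq:mem-cq}
\end{align}
\end{lemma}

\begin{proof}
Let $O=(Z_1,X_{112})$, and put $h_k=H(Z_k\mid O,W_2)$ for $k=2,3$. The view
$O$ determines $Z_1$ and $W_1$, while $H(W_2\mid O)=1$. Thus
\[
 h_k=H(Z_k\mid O)-1+H(W_2\mid O,Z_k).
\]
For $k=2$, Lemma~\ref{lem:view}(iii) gives
$H(Z_2\mid O)\le H(Z_2\mid X_{112},W_1)\le M-1$, and
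$H(W_2\mid O,Z_2)\le H(W_2\mid W_1,Z_1,Z_2)=1-p$. For $k=3$, symmetry gives
$H(Z_3\mid O)\le H(Z_3\mid W_1,Z_1)\le M-c$, and $H(W_2\mid O,Z_3)=0$ because
user 3 decodes $W_2$. Therefore
\begin{equation}\label{eq:h-upper}
 h_2\le M-1-p,\qquad h_3\le M-1-c.
\end{equation}

For any tuple of caches $A$, the chain rule and Lemma~\ref{lem:view}(i) give
\[
 H(A\mid O,W_2)\ge I(A;W_{3:N}\mid O,W_2)
 =\sum_{n=3}^N\bigl[1-H(W_n\mid A,O,W_{2:n-1})\bigr].
\]
The conditioning in each summand determines $A$, $Z_1$, $W_1$, and $W_2$. A
summand is therefore at least $p$ if $A$ is $Z_2$ or $Z_3$, and at least $q$
if $A=(Z_2,Z_3)$. Using subadditivity in the last case, we obtain
\begin{equation}\label{eq:h-lower}
 h_2\ge(N-2)p,\qquad h_3\ge(N-2)p,\qquad h_2+h_3\ge(N-2)q.
\end{equation}
These three inequalities, combined with \eqref{eq:h-upper}, are
\eqref{eq:mem-p}, \eqref{eq:mem-cp}, and \eqref{eq:mem-cq}.
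\end{proof}

\subsection{Delivery Forces Correlation}

Now users 1 and 2 keep requesting $W_1$ while the request of user 3 varies.

\begin{lemma}[Correlation Bound]\label{lem:correlation}
For every integer $n$ with $2\le n\le N$,
\begin{equation}\label{eq:correlation}
 c\ge n-q-(2n-3)(R-1).
\end{equation}
\end{lemma}

\begin{proof}
Let $X=X_{112}$ and $Y=(X_{112},X_{113},\ldots,X_{11n})$. Expanding
$I(Z_1;Z_2,Y\mid W_1)$ in both orders shows that
$c\ge I(Z_1;Y\mid W_1)-I(Z_1;Y\mid W_1,Z_2)$. Equivalently,
\begin{equation}\label{eq:four-terms}
 c\ge H(Y\mid W_1)-H(Y\mid W_1,Z_1)-H(Y\mid W_1,Z_2)+H(Y\mid W_1,Z_1,Z_2).
\end{equation}
The pair $(Y,Z_3)$ determines $W_{2:n}$. By \eqref{eq:peel} and
Lemma~\ref{lem:view}(i) and (iii), the first term satisfies
\[
 H(Y\mid W_1)\ge H(X\mid W_1)+H(Y\mid W_1,X,Z_3)
 \ge H(X)+H(W_{3:n}\mid W_1,X,Z_3)=H(X)+n-2.
\]
For the two middle terms, apply Lemma~\ref{lem:view}(ii) to each broadcast in
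$Y$:
\[
 H(Y\mid W_1,Z_k)\le H(X)-1+(n-2)(R-1),\qquad k=1,2.
\]
The last term satisfies
\[
 H(Y\mid W_1,Z_1,Z_2)\ge H(Y\mid W_1,\bZ)\ge H(W_2\mid W_1,\bZ)\ge1-q.
\]
Here the final step conditions further on $W_3$ if $N\ge3$, and is trivial if
$N=2$. Substitution in \eqref{eq:four-terms} gives
$c\ge n+1-q-H(X)-2(n-2)(R-1)$. Now use $H(X)\le R$.
\end{proof}

\section{A Zero-Sum Construction at \texorpdfstring{$(3/2,2)$}{(3/2,2)}}
\label{sec:code}

One observation proves the security of all the codes in this paper.

\begin{lemma}[Security Criterion]\label{lem:criterion}
If $(Z_k,X_{\bd})$ is a function of $(W_{d_k},T)$ for some $T$ independent of
the library, then \eqref{eq:secure} holds for this user and demand.
\end{lemma}

\begin{proof}
The variables $W_1,\ldots,W_N,T$ are mutually independent, so the unrequested
files are jointly independent of $(W_{d_k},T)$.
\end{proof}

\subsection{Placement}

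Let $N=3$. Each file is a uniform element of $\FF_9=\FF_3(\omega)$, where
$\omega^2=-1$. Define $U,V\in\FF_9$ and $a,b\in\FF_3$ by
\begin{equation}\label{eq:UV}
 W_1=W_3+U,\qquad W_2=W_3+\omega U+V,\qquad V=a+b\omega.
\end{equation}
The server draws independent uniform keys $U_1,U_2\in\FF_9$ and $t\in\FF_3$,
and sets
\begin{equation}\label{eq:shares}
 U_3=U-U_1-U_2,\qquad
 V_1=a+t,\qquad V_2=\omega(b+t),\qquad V_3=-(1+\omega)t.
\end{equation}
Thus $\sum_kU_k=U$ and $\sum_kV_k=V$. User $k$ stores $Z_k=(U_k,V_k)$. The
share $V_k$ lies in a fixed three-element set, so the cache size is
$\log27/\log9=3/2$.

\subsection{Delivery}

For a constant demand, the server sends the requested file. Otherwise, let
$m_n$ be the number of users requesting file $n$, and put
$\alpha=m_1+m_2\omega$ and $\beta=m_2$ in $\FF_9$. Since $3W_3=0$,
\eqref{eq:UV} gives
\begin{equation}\label{eq:sum}
 W_{d_1}+W_{d_2}+W_{d_3}=\alpha U+\beta V.
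\end{equation}
Moreover, $\alpha\ne0$. Indeed, $\alpha=0$ would force $m_1,m_2\in\{0,3\}$,
and the demand would be constant. Define the masked files
\begin{equation}\label{eq:masked}
 Y_k=W_{d_k}-\alpha U_k-\beta V_k,\qquad k=1,2,3.
\end{equation}
By \eqref{eq:sum}, $Y_1+Y_2+Y_3=0$. The server sends $(Y_1,Y_2)$, at rate two.

\subsection{Decoding and Security}

\begin{proposition}[Rate-Two Corners]\label{prop:code}
The pair $(3/2,2)$ is achievable for $N=3$, and $(1,2)$ is achievable for
$N=2$.
\end{proposition}

\begin{proof}
Let $N=3$ and fix a user $k$. Given the library, $V_k$ is uniform on its
three-element set. Given the library and $t$, any two of $U_1,U_2,U_3$ are
independent and uniform. In particular, $Z_k$ is independent of the library,
so Lemma~\ref{lem:criterion} with $T=Z_k$ covers the constant demands.

For a nonconstant demand, the broadcast determines all three $Y_j$, and user
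$k$ decodes $W_{d_k}=Y_k+\alpha U_k+\beta V_k$. Choose $j\ne k$. Because
$\alpha\ne0$, the pair $(U_k,Y_j)$ is uniform on $\FF_9^2$ given the library
and $t$. Hence $T=(U_k,V_k,Y_j)$ has the same distribution for every value of
the library. The pair $(W_{d_k},T)$ determines $Z_k$, $Y_k$, and $Y_j$, and
therefore the whole view. Lemma~\ref{lem:criterion} gives security.

For $N=2$, take $U=W_1-W_2$ and $\alpha=m_1$, and replace $V$ and its shares
by zero. Then \eqref{eq:sum} still holds, and $\alpha\ne0$ for nonconstant
demands. The same proof applies with $Z_k=U_k$, which has the size of one
file.
\end{proof}

\section{The Supporting Lines}\label{sec:lines}

The bounds \eqref{eq:line-two}--\eqref{eq:line-high} now follow by
eliminating $p$, $q$, and $c$ from the inequalities of
Section~\ref{sec:local}.

\subsection{Low Memory}

For $N=2$, add $M\ge1+p$ from \eqref{eq:mem-p} to $R\ge2-p$. This gives
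\eqref{eq:line-two}.

Let $N\ge3$. Lemma~\ref{lem:correlation} with $n=2$ says that $c\ge3-q-R$.
Inserting this in \eqref{eq:mem-cq} yields
\begin{equation}\label{eq:core}
 2M+R\ge5+p+(N-3)q.
\end{equation}
For $N=3$, dropping $p$ gives $2M+R\ge5$, while adding $R\ge2-p$ gives
$2M+2R\ge7$. These are the two bounds in \eqref{eq:line-three}.

For $N\ge4$, add $N-3$ times $R\ge3-p-q$ to \eqref{eq:core}, and then use
\eqref{eq:mem-p}:
\[
 2M+(N-2)R\ge3N-4-(N-4)p\ge3N-4-\frac{N-4}{N-1}(M-1).
\]
Multiplying by $(N-1)/(N-2)$ and collecting terms gives \eqref{eq:line-low}.

\subsection{High Memory}

Start from \eqref{eq:mem-cp}. Use Lemma~\ref{lem:correlation} with $n=N$,
together with $q\le1$ and $p\ge2-R$:
\[
 M-1\ge c+(N-2)p\ge\bigl[N-1-(2N-3)(R-1)\bigr]+(N-2)(2-R).
\]
This rearranges to \eqref{eq:line-high}.

\begin{remark}[Relation to the Original Converse]
In \cite{flk-three}, inequality \eqref{eq:core} is derived from the
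three-core bound and \eqref{eq:line-high} from the pivot inequality. Here
they are the cases $n=2$ and $n=N$ of Lemma~\ref{lem:correlation}, each
combined with Lemma~\ref{lem:memory} and, in the second case, with successive
decoding.
\end{remark}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:view} excludes $M<1$. For $M\ge1$, the bound $R\ge1$ and
\eqref{eq:line-two}--\eqref{eq:line-high} show that $R^\star_{N,3}(M)$ is at
least the stated maximum.

By Proposition~\ref{prop:code} and by Proposition~\ref{prop:known} in the
appendix, the following points are achievable:
\begin{align*}
 N=2:&\quad(1,2),\ (2,1);\\
 N=3:&\quad(1,3),\ (3/2,2),\ (2,3/2),\ (4,1);\\
 N\ge4:&\quad(1,3),\ ((N+1)/2,3/2),\ (2N-2,1).
\end{align*}
Running independent copies of two codes on separate parts of the files
preserves \eqref{eq:decode} and \eqref{eq:secure}. The resulting memory and
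rate are weighted averages, and the numbers of copies can be chosen to
approximate any weights. Hence the segments between consecutive points are
achievable. In each row, these segments lie on the sloped lines of the
theorem, in the order listed there. The last code in each row has rate one
and also serves every larger memory. Thus the lower bound is attained for all
$M\ge1$.
\end{proof}

\section{Conclusion}

The three-user theorem of Fang, Liu, and Kang follows from five linear
inequalities in $p$, $q$, and $c$, the bounds $M,R\ge1$, and four short
codes. The correlation $c$ between two caches accounts for both the
low-memory and the high-memory parts of the boundary. The extra corner for
three files arises from the same zero-sum masking as the two-file endpoint,
with one additional secret shared at half size.

\appendices
\section{Codes for the Known Corners}\label{app:known}

The first point below is from \cite{ravindrakumar}, and the other two are from
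\cite{flk-end}. The first and third codes are the ones given in those papers.
The second is a symmetric variant of the code in \cite{flk-end} that caches
differences of shares, as in \cite{flk-joint}.

\begin{proposition}[Known Corners]\label{prop:known}
For every $N\ge2$, the pairs $(1,3)$, $((N+1)/2,3/2)$, and $(2N-2,1)$ are
achievable.
\end{proposition}

\begin{proof}
All arithmetic is over $\FF_2$. All keys are independent uniform bits,
independent of the library. Each code serves every demand, and in each case
we name a variable $T$ to which Lemma~\ref{lem:criterion} applies.

\emph{The point $(1,3)$.} Each file is one bit. User $k$ stores a key $K_k$,
and the server sends the three bits $W_{d_k}+K_k$. For user $k$, let $T$
consist of $K_k$ and the two bits sent for the other users. It is uniform
given the library.

\emph{The point $((N+1)/2,3/2)$.} Write $W_n=(w_{n,1},w_{n,2})$ and set
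$w_{n,3}=0$. Draw a key $t_n$ for each file and a key $K_{jk}=K_{kj}$ for
each pair of users. Put $s_{n,k}=w_{n,k}+t_n$. User $k$ stores the $N-1$ bits
$s_{n,k}+s_{N,k}$, $n<N$, and its two keys $K_{jk}$, for a total of $N+1$
bits. For each of the three pairs $\{j,k\}$, the server sends
\[
 Y_{jk}=s_{d_j,k}+s_{d_k,j}+K_{jk}
 =(w_{d_k,j}+w_{d_k,k})+(s_{d_j,k}+s_{d_k,k}+K_{jk}).
\]
User $k$ can compute the second bracket from its cache. It thus learns
$w_{d_k,j}+w_{d_k,k}$ for both $j\ne k$, and these two bits determine
$W_{d_k}$. The same equation shows that both bits $Y_{jk}$ are functions of
$(W_{d_k},Z_k)$. Let $T$ consist of $Z_k$ and the third broadcast bit. Given
the library, $T$ is uniform, because its $N+2$ bits are masked by the $N-1$
sums $t_n+t_N$ and the three pair keys.

\emph{The point $(2N-2,1)$.} Each file is one bit. Let $D_n=W_n+W_N$, and
draw keys $u_n,v_n$ for $n<N$, with $u_N=v_N=0$. Regard $D,u,v$ as vectors of
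length $N$ whose last coordinate is zero and need not be stored. The caches
\[
 Z_1=(u,v),\qquad Z_2=(u+D,v),\qquad Z_3=(u,v+D)
\]
have $2N-2$ bits each, and each is uniform given the library. Define
$f(u,v)=u_{d_1}+u_{d_2}+v_{d_1}+v_{d_3}$. Then
$f(Z_k)=f(Z_1)+W_{d_1}+W_{d_k}$ for every $k$. The single broadcast bit
$W_{d_1}+f(Z_1)$ therefore equals $W_{d_k}+f(Z_k)$ for every $k$. This gives
decoding, and security follows with $T=Z_k$.
\end{proof}

\end{document}
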